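# When Armijo Backtracking Escapes from Local Minimizers of a Complementarity Merit Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Billups' complementarity problem was designed to trap descent methods at a nonglobal minimizer of the merit function, yet a monotone quasi-Newton method has been reported to solve it. We ask whether such an escape can be the rule. We study Newton's method with Armijo backtracking, in exact arithmetic and without the gradient safeguard, near a smooth nondegenerate local minimizer at which the Jacobian has corank one. If the merit function takes a lower value anywhere on the null line through that point, almost every nearby starting point escapes. In one variable, with analytic data, bounded level sets and an Armijo constant below a sharp threshold, the method converges to a global minimizer from almost every starting point. This applies to Billups' problem for all admissible line search parameters. We also estimate the set trapped by the safeguard, and prove local escape for a restarted secant method in one variable under a smallness condition on the curvature of the data.

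**Key words:** *nonlinear complementarity problems, merit function, Armijo line search, Newton and secant methods, local minimizers, expanding maps*

**Mathematics Subject Classification:** *90C33, 65H10, 37E05*

## 1 Introduction

Given a smooth mapping $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.$$

For $\lambda\in(0,4)$, Kanzow and Kleinmichel [12] introduced the function

$$\varphi_\lambda(a,b)=\sqrt{(a-b)^2+\lambda ab}-a-b.$$

The NCP is equivalent to $\Phi_\lambda(x)=0$, where $\Phi_\lambda(x)_i=\varphi_\lambda(x_i,F_i(x))$. Newton's method for this system is globalized by an Armijo search on $\Psi_\lambda=\frac12\|\Phi_\lambda\|^2$. A *safeguard* replaces overly long Newton directions by $-\nabla\Psi_\lambda$, so that every accumulation point is stationary [9, 12].

A stationary point need not solve the NCP. The standard example is due to Billups [5]:

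$$F_\gamma(x)=(x-1)^2-1-\gamma,\qquad x\in\mathbb R,\tag{1.1}$$

with $\gamma=0.01$. The only solution is $1+\sqrt{1+\gamma}$, but for small $\gamma>0$ the merit function has another local minimizer near the origin. Proximal perturbation [5], tunneling and filled functions [11], and probability-one homotopies [6] have been used to overcome such minimizers. Each changes the function or the problem being solved.

In [3], Arias, Martínez and Pérez globalize a structured secant method (see [2]) by a monotone Armijo search. They report that it solves Billups' problem from $x_0=0$, while the Newton method of [12] fails. (Their solution $2.0488$ corresponds to $\gamma=0.1$.) Their algorithm has no device for leaving a local minimizer. This raises a question: *can plain backtracking escape from a nonglobal minimizer systematically, or only by accident?*

We show that it can do so systematically. Near a minimizer $\bar x$ that is not a solution, the Newton direction is very long. The trial points therefore sample the whole line $\bar x+\ker\Phi_\lambda'(\bar x)$, at distances in geometric progression. The position of this progression is driven by an expanding map, and almost every orbit eventually tests any given interval of the line away from $\bar x$. For fixed $\lambda$ and in exact arithmetic, we prove the following.

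- Without the safeguard, Newton's method leaves a ball around a smooth nondegenerate minimizer of corank one, from almost every nearby point, if that line contains a point of lower merit (Theorem 3.5).
- In one variable, with analytic data and bounded level sets, it converges to a *global* minimizer from almost every point. The Armijo constant must be below $1/m$ for each nonglobal minimizer of order $m$, and this threshold is sharp (Theorem 3.6, Example 4.4). For (1.1) the condition is automatic (Corollary 4.1).
- The safeguard turns these nondegenerate minimizers back into traps. The trapped set has measure between two powers of the safeguard parameter (Theorem 3.7).
- In one variable, local escape also holds for the secant method of [3], with a restart rule in place of the safeguard, if a curvature ratio is small. This covers (1.1) for small $\gamma$ (Theorem 3.8, Corollary 4.2).

Earlier work points in the opposite direction or concerns other obstacles. The capture theorem [4, Proposition 1.2.5] shows that isolated local minimizers attract descent methods whose steps are $O(\|\nabla\Psi_\lambda\|)$. Byrd, Marazzi and Nocedal [7] analyze how Newton iterations with line searches stall at singular Jacobians. Epureanu and Greenside [10] exhibit fractal basins for the Armijo-damped Newton method. Barna's theorem (see [16]) gives convergence almost everywhere for the undamped method on polynomials with only real simple roots, where the residual has no nonglobal minimizers. Results on avoiding saddle points with a line search [14] do not exclude local minimizers. We know of no earlier theorem of almost everywhere escape from strict local minimizers for the deterministic Armijo rule.

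Our main estimate adapts the growth lemmas of Lasota–Yorke [13] and Chernov (see [8]), and the theory of expanding maps with holes begun by Pianigiani and Yorke [15]. We prove it in full, because our iteration is not a fixed interval map.

Section 2 gives definitions. Section 3 contains the algorithms and the main theorems. Section 4 treats Billups' problem and two examples, and Section 5 discusses what remains open.

## 2 Preliminaries

We work with a continuous map $\Phi:\mathbb R^n\to\mathbb R^n$ and $\Psi=\frac12\|\Phi\|^2$. If $F$ is $C^\infty$, then $\Phi_\lambda$ is $C^\infty$ near every point at which no pair $(x_i,F_i(x))$ vanishes. Lebesgue measure is denoted by $|\cdot|$. We fix $\mu\in(0,1)$ and $\sigma\in(0,\frac12)$, and put $\ell=\log(1/\mu)$.

**Definition 2.1.** Let $\Phi(\bar x)\ne0$, and let $\Phi$ be $C^\infty$ near $\bar x$. We call $\bar x$ a *spurious minimizer of order $m$* in either of these cases:

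(a) $m=2$, $\nabla\Psi(\bar x)=0$, $\nabla^2\Psi(\bar x)$ is positive definite, and $\Phi'(\bar x)$ has rank $n-1$;

(b) $n=1$, $m\ge2$ is even, and $\Psi(x)=\Psi(\bar x)+(x-\bar x)^m\alpha(x)$ near $\bar x$, with $\alpha$ smooth and $\alpha(\bar x)>0$.

Its *null line* is $\mathcal L=\bar x+\ker\Phi'(\bar x)$.

Since $\Phi'(\bar x)^T\Phi(\bar x)=0$, the rank in (a) is the largest possible. When $n=1$ we have $\mathcal L=\mathbb R$. We fix an open ball $\mathcal B$ about $\bar x$ on whose closure $\Psi$ is smooth and strictly convex, and put

$$\bar\Psi=\Psi(\bar x),\qquad U_\nu=\{x\in\mathcal B:\Psi(x)<\bar\Psi+\nu\}.$$

These convex sets shrink to $\bar x$ as $\nu\downarrow0$.

Let $R$ be the positive root of

$$(1-R)^m-1+\sigma mR=0.\tag{2.1}$$

The left side is strictly convex and vanishes at $0$ with negative slope. It equals $\sigma m-1$ at $1$ and is positive at $2$. Hence the root is unique and simple, $R<2$, and $R-1$ has the sign of $1-\sigma m$. For $m=2$ we have $R=2(1-\sigma)$.

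For real $z\neq0$, let $\tau(z)$ be the unique integer power of $\mu$ such that

$$r(z):=\tau(z)/z^m\in(\mu R,R].$$

A *cell* is a maximal open interval on which $\tau$ is constant. Across a cell, $\log|z|$ changes by $\ell/m$, and $r$ increases from $\mu R$ to $R$ as $|z|$ decreases.

The next definition describes how the iterates depend on a parameter $u$ in a bounded open interval $I_0$. Suppose we are given real functions $z_k$ on subsets of $I_0$, sets $\Sigma_k\subset I_0$ of *break points*, and *exit sets* $E_k\subset I_0$. Arcs are defined recursively:

- A *$0$-arc* is an open subinterval of $I_0$.
- A $k$-arc $I$ is *simple* if $z_k(I)$ lies in a cell.
- A *$(k+1)$-arc* is an open subinterval of a simple $k$-arc that misses $\Sigma_k$.

We write $r_k=r(z_k)$ and $L_k(I)=\int_I|z_k'/z_k|\,du$.

**Definition 2.2.** These data form an *$(\varepsilon,K,\eta)$-family* if the following hold for every $k$.

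**(E1)** On each $k$-arc, $z_k$ is $C^2$, $z_kz_k'\ne0$ and $|z_kz_k''|\le K(z_k')^2$.

**(E2)** A simple $k$-arc contains at most three points of $\Sigma_k$, and $|r_k-1|\le\varepsilon$ at each of them. On each $(k+1)$-arc,

$$\left|\frac{z_{k+1}}{z_k}-(1-r_k)\right|\le\varepsilon,\qquad\left|\frac{z_{k+1}'}{z_k'}-\bigl(1+(m-1)r_k\bigr)\right|\le\varepsilon.$$

**(E3)** Each $k$-arc $I$ with $z_k>0$ and $L_k(I)\ge3\ell/2$ contains an open interval $J\subset E_k$ with $L_k(J)=\eta$.

## 3 Algorithms and Convergence

For $\rho>0$, the first algorithm is the method of [9, 12] with fixed $\lambda$. Taking $\rho=0$ removes the safeguard. We only analyze steps taken from points where $\Phi$ is differentiable.

**Algorithm 3.1** (Newton method).

**P.0. Initialization.** Choose $x_0$, $\rho\ge0$ and $p>2$. Set $k=0$.

**P.1. Stopping criterion.** If $\Phi(x_k)=0$, stop.

**P.2. Search direction.** With $B_k=\Phi'(x_k)$, solve $B_kd_k=-\Phi(x_k)$. If $\rho=0$ and $B_k$ is singular, stop. If $\rho>0$, and $B_k$ is singular or $\nabla\Psi(x_k)^Td_k>-\rho\|d_k\|^p$, take $d_k=-\nabla\Psi(x_k)$.

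**P.3. Line search.** Let $t_k$ be the largest $t\in\{1,\mu,\mu^2,\dots\}$ with

$$\Psi(x_k+td_k)\le\Psi(x_k)+\sigma t\,\Phi(x_k)^TB_kd_k.\tag{3.1}$$

**P.4. Update.** Set $x_{k+1}=x_k+t_kd_k$, increase $k$ and return to P.1.

When $B_kd_k=-\Phi(x_k)$, condition (3.1) reads

$$\Psi(x_k+td_k)\le(1-2\sigma t)\Psi(x_k).\tag{3.2}$$

In one variable, the secant equation forces the approximation of $F'$ used in [3] to be a divided difference. We add a restart rule.

**Algorithm 3.2** (Secant method, $n=1$, $\Phi=\Phi_\lambda$). Fix $\Gamma>1$. Run Algorithm 3.1 with $\rho=0$ and

$$B_k=\partial_1\varphi_\lambda(x_k,F(x_k))+\partial_2\varphi_\lambda(x_k,F(x_k))\,A_k.$$

Take $A_0=F'(x_0)$. For $k\ge1$ take $A_k=F[x_k,x_{k-1}]$, unless this gives $B_k=0$ or $|d_k|>\Gamma|d_{k-1}|$. In that case take $A_k=F'(x_k)$.

### 3.1 Hypotheses

**A1.** The point $\bar x$ is a spurious minimizer of order $m$.

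**A2.** $\sigma<1/m$.

**A3.** The null line $\mathcal L$ contains a point at which $\Psi<\bar\Psi$.

Hypothesis A2 is automatic for $m=2$. For $n=1$, A3 says only that $\bar x$ is not a global minimizer.

### 3.2 Convergence

We need two lemmas. The first describes the line search exactly inside $\mathcal B$. The second shows that almost every parameter of a family reaches an exit set.

**Lemma 3.3.** *Assume A1. Near $\bar x$ there are a smooth function $\zeta$ and a smooth vector field $W$ with*

$$\zeta(\bar x)=0,\qquad W(\bar x)\in\ker\Phi'(\bar x),\qquad\nabla\zeta(\bar x)^TW(\bar x)=1,$$

*such that the following holds for small $\nu$ and $x\in U_\nu$. The matrix $\Phi'(x)$ is singular exactly when $\zeta(x)=0$. Otherwise the Newton direction is $d=-W/\zeta^{m-1}$, and for $t>0$,*

$$x+td\in\mathcal B\text{ and (3.2) holds at }x\quad\Longleftrightarrow\quad t\le R\,\zeta(x)^m.$$

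*Proof.* In case (a), put $\xi=\det\Phi'$ and $V=\operatorname{adj}(\Phi')\Phi$, so that $d=-V/\xi$. The vector $\Phi(\bar x)$ spans the left kernel of $\Phi'(\bar x)$. Hence $V(\bar x)$ is a nonzero vector in the right kernel.

Differentiating $\nabla\Psi^TV=2\xi\Psi$ at $\bar x$ along $V$ gives $V^T\nabla^2\Psi\,V=2a\bar\Psi$, where $a=\nabla\xi(\bar x)^TV(\bar x)$. Thus $a>0$. For $t=h\xi^2$, Taylor's formula gives

$$\Psi(x+td)-(1-2\sigma t)\Psi(x)=h\xi^2\bigl[hQ(x,h\xi)-2(1-\sigma)\Psi(x)\bigr],$$

with $Q$ smooth and $Q(\bar x,0)=a\bar\Psi$.

In case (b), translate $\bar x$ to $0$. Put $\xi=x$, $V=2\Psi/(m\alpha+x\alpha')$ and $a=V(0)>0$. Then $d=-V/\xi^{m-1}$. For $t=h\xi^m$, the same difference equals

$$\xi^m\bigl[(1-hV)^m\alpha(x-hxV)-\alpha(x)+2\sigma h\Psi(x)\bigr].$$

At $x=0$ this bracket is $\alpha(0)[(1-ha)^m-1+\sigma mah]$.

In both cases the bracket has the simple root $h=R/a$ at $x=\bar x$. The implicit function theorem continues it to a smooth root $h=T(x)>0$. Set

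$$\zeta=(T/R)^{1/m}\xi,\qquad W=(T/R)^{(m-1)/m}V.$$

These have the stated properties at $\bar x$, and $d=-W/\zeta^{m-1}$. Equality holds in (3.2) at $t=0$ and at $t=R\zeta^m$. The latter trial point is $x-R\zeta W$, which lies in $\mathcal B$ for small $\nu$. Strict convexity on $\mathcal B$ gives the equivalence. □

Take $\nu$ so small that $R\zeta^m\le1$ on $U_\nu$. A Newton step from $x\in U_\nu$ then either leaves $\mathcal B$ or ends at

$$S(x)=x-\tau(\zeta)\,\zeta^{1-m}W=x-r(\zeta)\,\zeta W\in U_\nu.\tag{3.3}$$

By convexity of $\mathcal B$, the step leaves $\mathcal B$ whenever some trial point outside $\mathcal B$ satisfies (3.2).

**Lemma 3.4.** *Let $1<R<2$. There is $\varepsilon=\varepsilon(\mu,R,m)>0$ with the following property. For all $K,\eta>0$ there are $C>0$ and $q\in(0,1)$ such that every $(\varepsilon,K,\eta)$-family satisfies*

$$\Bigl|I_0\setminus\bigcup_{j<k}E_j\Bigr|\le Cq^k\Bigl(|I_0|+\sup_{I_0}|z_0/z_0'|\Bigr)\qquad(k\ge0).$$

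*Proof.* Put $w_k=|z_k/z_k'|$, so that $L_k(I)=\int_Idu/w_k$. On a simple arc, $du/w_k=|dr_k|/(mr_k)$. By (E2),

$$\frac{w_k}{w_{k+1}}\ge g_\varepsilon(r_k),\qquad g_\varepsilon(r)=\frac{1+(m-1)r-\varepsilon}{|1-r|+\varepsilon}.$$

*Step 1: choice of $\varepsilon$.* The function $g_0$ exceeds $1$ on $(0,2)$, exceeds $2$ on $(\frac1{m+1},2)$, and exceeds $2m-1$ on $(1,2)$. At $r=\frac1{m+1}$ we have $r(1-r)^{-m}<e/3<1$. So we can fix $r_*\in(\frac1{m+1},\frac12)$ with $r_*(1-r_*)^{-m}<1$.

The integral of $g_0(r)/(mr)$ over $(\max\{1,\mu R\},R)$ is infinite if $\mu R\le1$. Otherwise it exceeds $(2m-1)\ell/m\ge3\ell/2$. Fix an open interval $P$, with closure in this range, over which the integral still exceeds $3\ell/2$.

We can now fix $\Lambda>1$ and a small $\varepsilon<1/12$ so that the following hold.

1. On $(k+1)$-arcs, $w_k/w_{k+1}\ge\Lambda$. This ratio is at least $2\Lambda$ where $r_k\ge r_*-\varepsilon$, and at least $8\Lambda$ where $|r_k-1|\le\sqrt\varepsilon$.
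2. On $(k+1)$-arcs, $|z_{k+1}|<|z_k|$ and $1\le z_{k+1}'/z_k'\le2m$.
3. Where $r_k\le r_*$, the point $z_{k+1}$ lies in the cell of $z_k$, and $r_{k+1}<1$. Where $r_k=2/3$, it lies outside the closure of that cell.
4. A simple $k$-arc with $r_k(I)=P$ is a $(k+1)$-arc with $z_kz_{k+1}<0$ and $L_{k+1}(I)>3\ell/2$.
5. A simple $k$-arc on which $|r_k-1|$ has range $(\varepsilon,\sqrt\varepsilon)$ is a $(k+1)$-arc with $L_{k+1}(I)>2\ell/m$.

Property 3 follows from $\tau(z_k)/z_{k+1}^m=r_k(z_k/z_{k+1})^m$. Property 5 holds because the corresponding integral of $g_\varepsilon$ grows like $\log(1/\varepsilon)$.

By (E1), $|d\log|z_k'||\le K\,du/w_k$. Hence, on an arc $I$, both $|z_k'|$ and $w_k$ vary by a factor of at most $e^{(K+1)L_k(I)}$. We call this *bounded distortion*. Below, $c$ and $C$ denote positive constants independent of the family and of $k$.

*Step 2: arcs grow.* Call a simple $k$-arc *full* if $r_k$ takes every value of $P$ on it. We claim that every simple $k$-arc $I$ contains a simple $(k+1)$-arc $J$, with $|J|\ge c|I|$, that is full or satisfies $L_{k+1}(J)\ge\Lambda L_k(I)$.

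Suppose first that $r_k\le r_*$ at some point of $I$. Let $J\subset I$ be the largest open interval around that point on which $r_k<2/3$ and $z_{k+1}$ lies in the cell of $z_k$. If $J=I$, property 1 proves the claim.

Otherwise $J$ has an endpoint inside $I$. By properties 2 and 3, $z_{k+1}$ reaches the inner endpoint of the cell there. Thus $r_{k+1}$ takes all values in $[1,R)$ on $J$, and $J$ is full. Moreover, $L_{k+1}(J)\ge(\log R)/m$, and $w_k/w_{k+1}\le8m$ on $J$. So $L_k(J)\ge c$, and bounded distortion gives $|J|\ge c|I|$.

Suppose next that $r_k>r_*$ throughout $I$. Choose a $(k+1)$-arc $J'\subset I$ as follows.

- If $I$ has no break point, take $J'=I$.
- If it has one and $|r_k-1|\le\sqrt\varepsilon$ on $I$, take the piece with the largest $L_k$ among the at most four pieces between break points.
- In the remaining case, take an arc as in property 5.

Then $|J'|\ge c|I|$. Also, either $L_{k+1}(J')\ge2\Lambda L_k(I)$ or $z_{k+1}(J')$ contains a cell.

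If the image contains no cell, it meets at most two cells. The part with the larger $L_{k+1}$ then serves as $J$, by bounded distortion.

If the image contains a cell, let $J$ be the preimage of the outermost one. The length of that cell is at least a fixed fraction of $|z_{k+1}(J')|$. By property 2, $|z_{k+1}'|$ varies by a bounded factor on $J'$. So $J$ is full and $|J|\ge c|J'|$. This proves the claim.

*Step 3: arcs meet exit sets.* Fix $\delta>0$, and let $I$ be a simple $k$-arc with $L_k(I)\ge\delta$. Every simple $j$-arc has $L_j\le\ell/m$, so boundedly many applications of Step 2 produce a full arc.

One more step gives the arc of property 4. Its logarithmic length lies between $3\ell/2$ and a constant, and the sign of $z$ has been reversed. If the new sign is negative, we pass to the preimage of a cell and apply property 4 again. We can then use (E3).

Hence there are $N$ and $c_1>0$, depending on $\delta$, such that $I$ contains a $j$-arc $J$ with

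$$k\le j<k+N,\qquad J\subset E_j,\qquad L_j(J)=\eta,\qquad|J|\ge c_1|I|.\tag{3.4}$$

*Step 4: control of short arcs.* Fix $\delta_1\le\min\{\eta/4,\ell/m\}$ so small that $r_k$ varies by at most $\varepsilon$ on any simple arc with $L_k\le\delta_1$.

To *chop* a $k$-arc with $L_k\le\delta_1$, cut it where $z_k$ crosses an endpoint of a cell. This happens at most once. To chop a longer arc, first cut it into at most countably many pieces with $\delta_1/2\le L_k\le\delta_1$, and then chop those.

Let $\mathcal P_0$ be obtained by chopping $I_0$. To obtain $\mathcal P_{k+1}$, discard the members of $\mathcal P_k$ contained in $E_k$. Cut the others at their break points, and chop the resulting $(k+1)$-arcs. Put

$$M_k=\sum_{I\in\mathcal P_k}|I|,\qquad Z_k=\sum_{I\in\mathcal P_k}\sup_Iw_k.$$

The sequence $M_k$ is nonincreasing, and it bounds the measure we wish to estimate.

Consider $I\in\mathcal P_k$. By bounded distortion, its $(k+1)$-arcs with $L_{k+1}>\delta_1$ contribute at most $C|I|$ to $Z_{k+1}$. The shorter ones produce:

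- at most one member of $\mathcal P_{k+1}$, if $r_k\le r_*$ on $I$;
- at most eight members, if $I$ has a break point, in which case $|r_k-1|\le2\varepsilon$ on $I$;
- at most two members otherwise, in which case $r_k\ge r_*-\varepsilon$ on $I$.

By property 1, their contribution is at most $\Lambda^{-1}\sup_Iw_k$ in each case. Thus $Z_{k+1}\le\Lambda^{-1}Z_k+CM_k$. Iterating, we get

$$Z_{k+N}\le\Lambda^{-N}Z_k+C_1M_k,\tag{3.5}$$

with $C_1$ independent of $N$. Similarly, $Z_0\le C|I_0|+2\sup_{I_0}w_0$.

*Step 5: conclusion.* Take $\delta=1/(4C_1)$ in Step 3. The members of $\mathcal P_k$ with $L_k<\delta$ have total length at most $\delta Z_k$. Every other member contains an arc $J$ as in (3.4).

A member of $\mathcal P_j$ that meets the middle half of $J$, measured by $L_j$, lies inside $J$ and is discarded. Therefore, for some $c_2\in(0,1)$,

$$M_{k+N}\le M_k-c_2(M_k-\delta Z_k).$$

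This remains true when $N$ is enlarged, so we may assume $\Lambda^{-N}\le1/4$. For $Y_k=M_k+2c_2\delta Z_k$, inequality (3.5) now gives

$$Y_{k+N}\le(1-c_2/2)M_k+\tfrac32c_2\delta Z_k\le\max\{1-c_2/2,\tfrac34\}\,Y_k.$$

Since $M_k$ is nonincreasing and $M_k\le Y_k$, the lemma follows. □

The first theorem shows that trapping is decided by the values of $\Psi$ along the whole null line.

**Theorem 3.5.** *Assume A1, and run Algorithm 3.1 with $\rho=0$.*

*(i) If A2 and A3 hold, then for every sufficiently small $\nu$ there are $C>0$ and $q\in(0,1)$ such that*

$$\bigl|\{x_0\in U_\nu:\text{ none of the first }k\text{ steps leaves }\mathcal B\}\bigr|\le Cq^k.\tag{3.6}$$

*This set includes the runs that stop without having left $\mathcal B$. In particular, almost every run started in $U_\nu$ leaves $\mathcal B$. If $n=1$, the first iterate outside $\mathcal B$ has $\Psi<\bar\Psi$.*

*(ii) If $\Psi>\bar\Psi$ on $\mathcal L\setminus\{\bar x\}$ and $\Psi$ has bounded level sets, then for small $\nu$ no run started in $U_\nu$ leaves $U_\nu$.*

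*Proof.* (i) We may replace $(\zeta,W)$ by $(-\zeta,-W)$. By A3, we can therefore choose $0<s_1<s_2$ and $\eta_0>0$ such that, for small $\nu$,

$$\Psi(x-sW(x))\le\bar\Psi-\eta_0\qquad(x\in U_\nu,\ s_1\le s\le s_2).\tag{3.7}$$

These points lie outside $\mathcal B$. The iteration is invariant under affine changes of the variable, so we may also assume $W(\bar x)=\nabla\zeta(\bar x)=e_1$.

A line parallel to $e_1$ meets $U_\nu\setminus\{\zeta=0\}$ in at most two segments. Parametrize one of them by $X_0(u)=y+ue_1$, $u\in I_0$. Put $X_k=S^k(X_0)$ and $z_k=\zeta(X_k)$, and let $\Sigma_k$ be the zero set of $z_{k+1}$. We verify Definition 2.2 with the $\varepsilon$ of Lemma 3.4.

Where $\tau(\zeta)$ is constant, write $\kappa=1+(m-1)r>1+\mu R$. Formula (3.3) gives, uniformly as $\nu\to0$,

$$\zeta\circ S=(1-r+o(1))\,\zeta,\qquad S'=\operatorname{diag}(\kappa,1,\dots,1)+o(1),\qquad\|S''\|\le C/|\zeta|.$$

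Fix a small $\omega>0$. For small $\nu$, the matrix $S'$ preserves the cone $\{v\neq0:\|v-v_1e_1\|\le\omega v_1\}$. All the tangents $X_k'$ therefore lie in this cone.

Taking first $\omega$ and then $\nu$ small makes both $z_{k+1}'/z_k'$ and $\|X_{k+1}'\|/\|X_k'\|$ as close to $\kappa$ as we wish. In particular, $z_{k+1}$ is strictly increasing on a simple $k$-arc. It has at most one zero there, and $|1-r_k|\le\varepsilon$ at that zero. This proves (E2).

Put $D_k=|z_k|\,\|X_k''\|/\|X_k'\|^2$, so that $D_0=0$. The chain rule and $|z_{k+1}|<|z_k|$ give

$$D_{k+1}\le\frac{(\kappa+o(1))D_k+C}{(\kappa+o(1))^2},$$

where the errors are small with $\omega$ and $\nu$. Since $\kappa>1+\mu R$, the $D_k$ are uniformly bounded. Now $z_k''=\nabla\zeta^TX_k''+O(\|X_k'\|^2)$, and $z_k'$ is comparable to $\|X_k'\|$. So (E1) holds, with $K$ independent of the segment.

Let $E_k$ be the set where $\mu^lz_k^{1-m}\in[s_1,s_2]$ for some integer $l$. For $z_k>0$ this condition is periodic in $\log z_k$, with period $\ell/(m-1)\le\ell$. Thus (E3) holds with

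$$\eta=\min\Bigl\{\frac\ell2,\ \frac{\log(s_2/s_1)}{m-1}\Bigr\}.$$

On $E_k$, the number $t=\mu^l\le s_2z_k^{m-1}$ is uniformly small when $\nu$ is small. It is then one of the trial step sizes, and it satisfies (3.2) by (3.7). So a run with $u\in E_k$ that has not yet left $\mathcal B$ does so in the step from $X_k(u)$. Lemma 3.4 and Fubini's theorem give (3.6).

If $n=1$, condition (3.1) gives

$$\Psi(x_{k+1})\le\Psi(x_k)-\sigma|\Psi'(x_k)|\,|x_{k+1}-x_k|.\tag{3.8}$$

We have $(\Psi(x)-\bar\Psi)/|\Psi'(x)|\to0$ as $x\to\bar x$. Hence, for small $\nu$, a step from $U_\nu$ that leaves $\mathcal B$ ends below $\bar\Psi$.

(ii) Suppose the conclusion fails. Then there are $x^j\to\bar x$ and $y^j=x^j-s_jW(x^j)\notin\mathcal B$ with $\Psi(y^j)\le\Psi(x^j)$. The $y^j$ are bounded. Any accumulation point lies in $\mathcal L\setminus\mathcal B$ and has $\Psi\le\bar\Psi$, a contradiction. □

In one variable the null line is the whole space, and the result becomes global. We use (3.8) in the manner of [1], and pull back null sets as in [14].

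**Theorem 3.6.** *Let $n=1$. Let $\Phi$ be real analytic on $\mathbb R$, or let $\Phi=\Phi_\lambda$ with $F$ real analytic on $\mathbb R$. Suppose that $|\Phi(x)|\to\infty$ as $|x|\to\infty$, and that $\sigma<1/m$ whenever $\Psi$ has a nonglobal local minimizer of order $m$.*

*Then, for almost every $x_0\in\mathbb R$, Algorithm 3.1 with $\rho=0$ stops at or converges to a global minimizer of $\Psi$. This point is a zero of $\Phi$ whenever $\Phi$ has one.*

*Proof.* On each component of $\Omega=\{\Phi\ne0\}$, the function $\Phi$ is analytic and nonconstant. So $\Psi$ has at most countably many stationary points in $\Omega$.

Let $\mathcal N\subset\Omega$ consist of these points and, for each nonglobal local minimizer, the points of its set $U_\nu$ whose runs never leave its ball $\mathcal B$. By Theorem 3.5, $\mathcal N$ is null.

Each step applies one of the countably many maps $x\mapsto x-t\Phi(x)/\Phi'(x)$, with $t=\mu^l$. Consider such a map on a component $\Omega_0$ of $\Omega$. If it is nonconstant, then by analyticity it pulls null sets back to null sets.

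If it has the constant value $y$, then $(x-y)\Phi'=t\Phi$ on $\Omega_0$. Hence $y\notin\Omega_0$, and $\Phi$ is a nonzero multiple of $|x-y|^t$ there. Since $\Phi$ vanishes at a finite endpoint of $\Omega_0$, that endpoint is $y$. Thus $y\notin\Omega$.

In both cases, null subsets of $\Omega$ have null preimages. So for almost every $x_0$, no iterate lies in $\mathcal N$. Fix such an $x_0$. If the run stops, it stops at a zero. Otherwise it is bounded, and $\Psi(x_k)$ decreases strictly to some $c\ge0$.

*The case $c=0$.* On each side of a zero, $\Phi$ agrees with an analytic function. The only case to check is $\Phi=\Phi_\lambda$ and $x=0=F(0)$. There the square root equals $|x|\sqrt{(1-F/x)^2+\lambda F/x}$, with a positive analytic radicand.

Also, $\Phi$ vanishes on no interval, since this would force $\Phi\equiv0$ or $F\equiv0$, contrary to the growth assumption. So there are finitely many zeros, and $\Phi/\Phi'\to0$ at each of them. It follows that $x_{k+1}-x_k\to0$, and the sequence converges to a zero.

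*The case $c>0$.* By (3.2), $t_k\to0$. Let $\bar x$ be an accumulation point. It is stationary, since near a nonstationary point the accepted step sizes are bounded away from zero. Write $\Psi=c+(x-\bar x)^m\alpha(x)$, with $m\ge2$ and $\alpha(\bar x)\ne0$. Since $\Psi(x_{k+1})>c$, inequality (3.8) shows that $x_{k+1}-x_k\to0$ along any subsequence tending to $\bar x$.

Suppose $m$ is odd. Along such a subsequence, $|d_k|\to\infty$, and $d_k$ points toward the side of $\bar x$ on which $\Psi<c$. Fix a small $h>0$. For large $k$, some trial step has length in $[\mu h,h]$. Its merit value is below $c$ by a fixed amount, while its step size tends to zero. So it satisfies (3.2), and the accepted step has length at least $\mu h$. This is a contradiction.

Thus $m$ is even, and $\Psi(x_k)>c$ forces $\alpha(\bar x)>0$. By (3.3) and (3.8), the tail of the sequence stays in $U_\nu$ for every small $\nu$. So it converges to $\bar x$. As no iterate lies in $\mathcal N$, the minimizer $\bar x$ is global. □

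We now measure the effect of the safeguard.

**Theorem 3.7.** *Assume A1 with $m=2$, and A3. For every sufficiently small $\nu$ there are $c,C,\vartheta>0$ such that the following holds for all small $\rho>0$. The set $\mathcal T_\rho$ of points of $U_\nu$ from which Algorithm 3.1 never leaves $\mathcal B$ satisfies*

$$c\rho^{n/p}\le|\mathcal T_\rho|\le C\rho^\vartheta.$$

*Proof.* The Newton direction satisfies $\nabla\Psi^Td=-2\Psi$ and $\|d\|=\|W\|/|\zeta|$. So, for suitable constants, the safeguard acts where $|\zeta|\le c\rho^{1/p}$ and does not act where $|\zeta|>\delta:=C\rho^{1/p}$.

If $\nu'$ is a small multiple of $\rho^{2/p}$, the safeguard acts throughout $U_{\nu'}$. Gradient steps from this set have length $O(\sqrt{\nu'})$ and do not increase $\Psi$. Hence $U_{\nu'}\subset\mathcal T_\rho$, which gives the lower bound.

For the upper bound, use a segment from the proof of Theorem 3.5. While $|z_i|>\delta$, we have $\tau(z_i)=\mu^{l_i}$ with $0\le l_i\le L=O(\log(1/\delta))$. The $l_i$ are nondecreasing. Allowing for signs, there are at most $2^j\binom{L+j}{j}$ possible sequences of cells for $z_0,\dots,z_{j-1}$.

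By induction, each such sequence defines a parameter interval on which $z_j$ is smooth and $z_j'\ge z_0'\ge1/2$. Within that interval, the set $\{|z_j|\le\delta\}$ has measure at most $4\delta$. So the parameters for which the safeguard acts by time $k$, before the run has left $\mathcal B$, have measure at most

$$4\delta\,(k+1)\,2^k\binom{L+k}{k}.$$

Take $k=\lfloor c_0\log(1/\delta)\rfloor$ with $c_0>0$ small. Since $\binom{L+k}k\le(e(1+L/k))^k$, this bound is $O(\delta^{1/2})$. The remaining points of $\mathcal T_\rho$ belong to the set in (3.6). Therefore $|\mathcal T_\rho|\le C\delta^{1/2}+Cq^k$, which has the required form. □

For the secant method, the relevant quantity is the curvature ratio

$$\theta=\frac{\partial_2\varphi_\lambda(\bar x,F(\bar x))\,F''(\bar x)}{2\,\Phi_\lambda''(\bar x)}.\tag{3.9}$$

**Theorem 3.8.** *There is $\Gamma_0=\Gamma_0(\mu,\sigma)$ such that, for each $\Gamma\ge\Gamma_0$, some $\theta_0=\theta_0(\mu,\sigma,\Gamma)>0$ has the following property. Let $F\in C^\infty(\mathbb R)$, and let $\bar x$ be a nonglobal spurious minimizer of $\Psi_\lambda$ of order two, with $|\theta|\le\theta_0$. Then the conclusions of Theorem 3.5(i) hold for Algorithm 3.2.*

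*Proof.* Use a coordinate centered at $\bar x$, and put $a=\Phi''(0)/\Phi(0)>0$. Write the direction as $d_k=-1/(ab_k)$, where $b_k=B_k/(a\Phi(x_k))$.

The slope $B$ built from $F[x,y]$ equals $\Phi'(x)+\partial_2\varphi_\lambda\cdot(F[x,y]-F'(x))$. Hence $b_k=\beta(x_k,y)$, with $y=x_{k-1}$ or $y=x_k$, for a smooth function

$$\beta(x,y)=(1-\theta)x+\theta y+O(x^2+y^2).$$

For a step $-h=-t/(ab)$, equality in (3.2) means $\Psi[x,x-h]=2\sigma ab\Psi(x)$. Since $\Psi''(0)=2a\bar\Psi$, this equation has a smooth solution

$$h=H(x,b)=2x-2\sigma b+O(x^2+b^2).$$

Suppose $b/x$ is close to $1$. As in Lemma 3.3, the acceptable step sizes that stay in $\mathcal B$ are then exactly those with

$$t\le Rz^2,\qquad z=\operatorname{sign}(x)\sqrt{abH(x,b)/R}.$$

Start from $x_0=u$ in a component of $U_\nu\setminus\{0\}$, and follow the iteration that always takes $t=\tau(z_k)$. It agrees with Algorithm 3.2 until the latter leaves $\mathcal B$.

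Let $\varepsilon$ be given by Lemma 3.4, and put $\Gamma_0=2/\varepsilon$. Choose $\omega>0$ with $\Gamma\omega$ small, and put $\theta_0=\omega/2$. For small $\nu$, the first partial derivatives of $\beta$ and $H$ are within $\omega$ of $(1,0)$ and $(2,-2\sigma)$ at all the points used below. In this proof, $o(1)$ denotes a quantity bounded by $C(\mu,\sigma)\Gamma\omega$. Primes denote derivatives in $u$.

We prove by induction that on $k$-arcs we have $x_k\neq0$, $x_k'>0$ and, for a suitable constant $D$,

$$\begin{aligned}|b_k-x_k|&\le4\Gamma\omega|b_k|,&|b_k'-x_k'|&\le2\omega x_k',\\|x_kx_k''|&\le D(x_k')^2,&\quad|x_k(b_k''-x_k'')|&\le(2\omega D+1)(x_k')^2.\end{aligned}\tag{3.10}$$

For $k=0$ this follows from $b_0=\beta(u,u)$ when $\nu$ is small.

Assume (3.10). On a simple $k$-arc, $t$ is constant and $t/(ab_k^2)=r_k+o(1)$. Differentiating $x_{k+1}=x_k-t/(ab_k)$ gives

$$\frac{x_{k+1}}{x_k}=1-r_k+o(1),\qquad\frac{x_{k+1}'}{x_k'}=1+r_k+o(1),\tag{3.11}$$

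$$x_{k+1}''=x_k''+(r_k+o(1))\bigl(b_k''-2(b_k')^2/b_k\bigr).$$

In particular, $|x_{k+1}|<|x_k|$ and $x_{k+1}'>x_k'$. Since $r_k>\mu R$, for large $D$ we also have

$$\frac{|x_{k+1}x_{k+1}''|}{(x_{k+1}')^2}\le\frac{(1+r_k+o(1))D+C}{(1+r_k+o(1))^2}\le D.$$

A restart occurs exactly when $|\beta(x_{k+1},x_k)/b_k|<1/\Gamma$. The quotient inside the absolute value equals $1-r_k+o(1)$, and its derivative is $(2r_k+o(1))x_k'/x_k\ne0$. So the restart decision changes at no more than two points of the arc. These points and the possible zero of $x_{k+1}$ are the break points. At each of them, $|1-r_k|\le1/\Gamma+o(1)\le\varepsilon$.

Between break points, $b_{k+1}=\beta(x_{k+1},y)$, with $y=x_k$ or $y=x_{k+1}$. In both cases $0<y'\le x_{k+1}'$ and $|x_{k+1}y''|\le D(x_{k+1}')^2$. For small $\nu$, the chain rule gives the two right-hand inequalities of (3.10) at index $k+1$.

If $y=x_k$, the restart test gives

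$$|b_{k+1}-x_{k+1}|\le2\omega|x_k|\le4\omega|b_k|\le4\Gamma\omega|b_{k+1}|.$$

If $y=x_{k+1}$, the same bound follows from $|b_{k+1}-x_{k+1}|\le2\omega|x_{k+1}|$. This completes the induction. The estimates that involve no derivatives also hold at the endpoints of arcs, as long as the run has not stopped.

Logarithmic differentiation of $Rz_k^2=ab_kH(x_k,b_k)$ now gives

$$z_k=\sqrt a\,x_k(1+o(1)),\qquad\frac{z_k'}{z_k}=\frac{x_k'}{x_k}(1+o(1)),\qquad\Bigl(\frac{z_k'}{z_k}\Bigr)'=O\Bigl(\frac{(x_k')^2}{x_k^2}\Bigr).$$

Together with (3.11), this proves (E1) and (E2).

Orient the coordinate so that $\Psi(-s)<\bar\Psi$ for $s$ in an interval $[s_1,s_2]\subset(0,\infty)$. Let $E_k$ be the set where $\mu^l/(ab_k)\in[s_1,s_2]$ for some integer $l$. Since $b_k'/b_k=(1+o(1))z_k'/z_k$, condition (E3) holds for some $\eta>0$. As before, a run with parameter in $E_k$ leaves $\mathcal B$ at the latest in the step from $x_k$. Lemma 3.4 gives (3.6).

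Finally, $B_k/\Phi'(x_k)=1+o(1)$. So (3.8) holds with $\sigma/2$ in place of $\sigma$, and the exit value is below $\bar\Psi$. □

## 4 The Billups Problem and Examples

For polynomial data, the hypotheses of Theorem 3.6 can be checked from the degree alone.

**Corollary 4.1.** *Let $F$ be a real polynomial in one variable, of degree $N\ge1$, whose NCP has a solution. Let $\lambda\in(0,4)$ and $\mu\in(0,1)$. Suppose that $0<\sigma<1/(N+1)$, or that $N\le2$ and $0<\sigma<1/2$. Then, from almost every $x_0\in\mathbb R$, Algorithm 3.1 with $\Phi=\Phi_\lambda$ and $\rho=0$ stops at or converges to a solution.*

*In particular, this holds for Billups' problem (1.1), for every $\gamma>0$ and all admissible $\lambda,\mu,\sigma$.*

*Proof.* Let $G=\sqrt{(a-b)^2+\lambda ab}$, which is a norm of $(a,b)$. If $a+b\le0$, then $\varphi_\lambda\ge G$. Otherwise $|\varphi_\lambda|=(4-\lambda)|ab|/(G+a+b)$. Thus $|\varphi_\lambda(a,b)|\ge c\min\{|a|,|b|\}$, and $|\Phi_\lambda(x)|\to\infty$ as $|x|\to\infty$.

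Let $\bar x$ be a spurious minimizer of order $m$, and put $v=\Phi_\lambda(\bar x)\neq0$. Evaluating $G$ at $(x,F(x))$, we have

$$(\Phi_\lambda-v)(G+x+F+v)=(\lambda-4)xF-2v(x+F)-v^2.$$

The left side vanishes to order at least $m$ at $\bar x$. The right side is a polynomial of degree $N+1$. Hence $m\le N+1$. Since $m$ is even, $m=2$ when $N\le2$. Theorem 3.6 applies. □

Theorem 3.6 also applies directly to a real polynomial $\Phi$ of degree $N\ge2$ that has a real root. If $\sigma<1/N$, the Armijo-damped Newton method finds a real root from almost every real starting point.

**Corollary 4.2.** *Fix $\lambda,\mu,\sigma$ and $\Gamma\ge\Gamma_0$. For all sufficiently small $\gamma>0$, problem (1.1) has a nonglobal spurious minimizer $\bar x_\gamma=O(\gamma)$ of order two. From almost every point near $\bar x_\gamma$, Algorithm 3.2 reaches a merit value below $\Psi_\lambda(\bar x_\gamma)$ in finitely many steps.*

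*Proof.* By homogeneity, $\gamma^{-1}\Phi_\lambda(\gamma X)=\varphi_\lambda(X,-1-2X+\gamma X^2)$. As $\gamma\to0$, this converges in $C^2$ on compact sets to

$$\sqrt{(9-2\lambda)X^2+(6-\lambda)X+1}+X+1.$$

The quadratic has negative discriminant and leading coefficient greater than $1$. So the limit has positive second derivative and tends to $+\infty$ in both directions. It has no zero, because $X$ and $-1-2X$ are never both nonnegative.

Its minimum is therefore positive and nondegenerate, and it persists for small $\gamma$. At the resulting point $\bar x_\gamma=O(\gamma)$ we have $\Phi_\lambda''\ge c/\gamma$. Since $F_\gamma''=2$ and $\partial_2\varphi_\lambda$ is bounded, (3.9) gives $\theta=O(\gamma)$. The NCP has a solution, so $\bar x_\gamma$ is nonglobal. Theorem 3.8 applies. □

**Example 4.3.** For small $\gamma$, take $F(x)=(F_\gamma(x_1),x_2-1,\dots,x_n-1)$. The point $(\bar x_\gamma,1,\dots,1)$ satisfies A1 with $m=2$, and its null line passes through the solution. Hypotheses A1–A3 persist under smooth perturbations of $F$ that are small in $C^2$ on a ball containing both points. So Theorems 3.5(i) and 3.7 apply to an open set of complementarity problems in every dimension.

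**Example 4.4.** The threshold $1/m$ cannot be raised. Let $m\ge4$ be even, let $1/m<\sigma<1/2$, and take $\Phi(x)=1+x^m-x^{m+1}$. This function has a root in $(1,2)$, and $0$ is a spurious minimizer of order $m$.

Here $R<1$, so (3.3) maps small positive points to smaller positive points. All trial points outside $\mathcal B$ lie on the negative axis, where they are rejected. Hence every sufficiently small $x_0>0$ is trapped.

## 5 Final Remarks

We have shown that Armijo backtracking along Newton directions performs a global search of the null line at the minimizers of Definition 2.1, provided $\sigma<1/m$. For Billups' problem with fixed $\lambda$, this yields a solution from almost every starting point. The safeguard that guarantees stationarity of accumulation points interrupts this search.

The results have three limitations.

- They concern exact arithmetic. If the region of lower merit is narrow, a stopping tolerance or rounding error may end a run before it escapes.
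- For $n>1$, we prove departure from a ball around the minimizer, and not convergence to a solution.
- We do not analyze the particular run reported in [3], which uses a safeguard, no restarts and a varying $\lambda$. We have not checked whether Corollary 4.2 extends to $\gamma=0.01$ or $\gamma=0.1$, although Corollary 4.1 covers both values for Newton's method.

Natural next steps are to remove the restart and the smallness of $\theta$ from Theorem 3.8, and to treat Broyden updates in several variables.
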